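# Cooperative Facility Location Games with Random Customers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A facility location game on a tree always has a non-empty core, while three customers on a cycle can make the core empty. We ask which behaviour is typical. We place $n$ customers independently and uniformly on a fixed connected network of total length 1. Connection costs are distances, and a facility can be opened anywhere at cost $n/(4k^2)$, so that $k$ is the natural number of facilities.

On a cycle there is a threshold at $k=n^{1/4}$. The core is empty with probability at most $C\exp(-c(k^4/n)^{1/3})$. For $2\le k=o(n^{1/4})$, it is empty with high probability if the distance from $k$ to the nearest integer is much larger than $k/n^{1/4}$, and we find the limit law on this scale. The cycle is the only network with such a threshold. On every other one, the core is non-empty with high probability as soon as $k$ exceeds a constant that depends on the network.

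**Keywords:** facility location, cooperative games, core, LP relaxation, probabilistic analysis.

## 1 Introduction

A set $N$ of customers lives along a network of roads and needs a service, such as a library or a fire station. Opening a facility costs $f$, and connecting a customer to a facility costs the distance between them. Let $\mathrm{OPT}(S)$ be the least cost of serving a coalition $S\subseteq N$. An allocation $v\in\mathbb R^N$ is *fair* if $v(S)\le \mathrm{OPT}(S)$ for all $S$. The *core* consists of the fair allocations with $v(N)=\mathrm{OPT}(N)$. If it is empty, every way of charging the full cost gives some coalition a reason to leave.

The core is non-empty exactly when the classical LP relaxation has no integrality gap; see Kolen [9] and Goemans and Skutella [7]. On a tree there is never a gap [14, 9, 7]. On a cycle, Goemans and Skutella give an example with an empty core. They also show that there is no gap if some optimal LP solution opens an integral total amount of facilities.

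This criterion invites a question. The total is a real number chosen by a linear program, so how often is it an integer? More generally, does a typical population on a network with cycles admit a core allocation?

We answer this for uniformly distributed customers. A *network* is a finite connected graph whose edges are line segments, of total length 1. The $n$ customers are independent uniform points of the network, and a facility can be opened at any point. If demand were spread perfectly evenly on a cycle, $q$ facilities would cost $fq+n/(4q)$. This expression is smallest at
$$k:=\sqrt{n/(4f)},$$
and we use $k$ as the parameter in place of $f$. We write $\|x\|$ for the distance from $x$ to the nearest integer.

For perfectly even demand on a cycle and $k\geq 1$, the relaxation opens exactly $k$ facilities. One might therefore expect the core to be empty unless $k$ is nearly an integer. In Section 3.1 we confirm this for $2\le k=o(n^{1/4})$. The core is then non-empty with high probability if $\|k\|\ll k/n^{1/4}$, and empty with high probability if $\|k\|\gg k/n^{1/4}$. In between, the probability is governed by an explicit functional of a Gaussian process.

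For larger $k$ the expectation is wrong. In Section 3.2 we prove that on a cycle, for all $n$ and $k$,
$$\Pr[\text{the core is empty}]\le C\exp\big(-c\,(k^4/n)^{1/3}\big).$$
Thus the core is non-empty with high probability whenever $f=o(\sqrt n)$. This includes instances in which each facility serves almost $n^{3/4}$ customers, so that demand looks very even indeed. For $k\geq2$ bounded away from the integers, the condition $f=o(\sqrt n)$ is also necessary.

Networks with several cycles might seem to be worse. In Section 4 we show that they are better. On any fixed network other than a cycle, the core is non-empty with high probability once $k$ exceeds a constant depending on the network.

The exponent $1/4$ has a heuristic explanation of a kind that goes back to Larkin [10]. Let $m=n/k$, and measure costs in units of $f$. Bending a run of $L$ facilities out of place by a constant fraction of their spacing costs about $1/L$. It can gain about $\sqrt{L/m}$ from fluctuations in the demand. So the customers dictate the positions of the facilities over runs longer than $m^{1/3}$, and the cycle contains many such runs when $k\gg n^{1/4}$.

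The earlier probabilistic work closest to ours concerns the $k$-median relaxation. Ahn, Cooper, Cornuéjols and Frieze [1] determine its asymptotic relative gap in several random models. A small relative gap, however, does not decide whether a core is empty. Exactness has been proved for points drawn from separated planted clusters, by Nellore and Ward [13] and by Del Pia and Ma [4]; the latter point out the lack of results without separation. Our instances have no planted clusters. On the game-theoretic side, Drèze, Le Breton, Savvateev and Weber [5] study the subsidy needed for a perfectly even population in the plane. We know of no earlier result on the probability that the core is empty on a network with cycles.

Several of our tools are borrowed. The rounding in Section 2 is that of [7]. Once the cycle is unrolled, the problem is a Frenkel–Kontorova model. The exchange arguments for such models, and the locking of the mean spacing at rational values, belong to the theory of Aubry and Mather [2, 12]. The square-root integral in Section 3.1 is familiar from one-dimensional homogenization [11]. The idea of using fresh randomness to steer all minimizers into a chosen window comes from work on the randomly forced Burgers equation [6], in the form given by Boritchev and Khanin [3]. They treat smooth forcing and prove that minimizers approach each other. We need exact agreement of an integer count, under arbitrary conditions at both ends, with constants that are uniform in $m$.

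## 2 The LP relaxation and paths on the unrolled cycle

We suppress vertices of degree 2 and regard a cycle as a single edge. The customers and the remaining vertices form the set $F$ of *sites*. A sum of distances to customers is concave between consecutive sites. Hence restricting the facilities to $F$ changes no value $\mathrm{OPT}(S)$ [8].

It is convenient to change units. At *scale* $\lambda$, all lengths are multiplied by $\lambda$ and all costs by $\lambda^2/n$. The network then has length $\lambda$, and a facility costs $\lambda^2/(4k^2)$. Each customer has weight $\lambda/n$ and pays weight times distance. Let $\mu$ be the measure formed by these weights; its expectation is the length measure. At scale $k$, a facility costs $1/4$ and there are on average $m=n/k$ customers per unit length.

With opening costs $f_i>0$ that may depend on the site, the relaxation is
$$\begin{array}{lll}\text{minimize}&\displaystyle\sum_{i\in F}f_iy_i+\frac{\lambda}{n}\sum_{i\in F,\ j\in N}d(i,j)\,x_{ij}\\[3mm] \text{subject to}&\sum_{i\in F}x_{ij}=1&\text{for all }j\in N,\\ &0\le x_{ij}\le y_i&\text{for all }i\in F,\ j\in N.\end{array}$$
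We denote its value by $\mathrm{LP}$ and put $\gamma:=\sum_i y_i$. An optimal solution has $y_i\le1$ and $\gamma\ge1$. It serves each customer greedily, so the average connection distance of a customer at $z$ is
$$\int_0^\infty\big(1-y(\mathrm{Ball}(z,t))\big)^+dt.\tag{1}$$

**Theorem 2.1** ([7, Theorems 2.1, 4.3 and 4.5])**.**

*(a) The maximum of $v(N)$ over fair allocations is $\mathrm{LP}$. Hence the core is non-empty if and only if $\mathrm{LP}=\mathrm{OPT}(N)$.*

*(b) On a cycle, the core is non-empty if some optimal LP solution has $\gamma\in\mathbb Z$.*

*(c) On a tree, the core is non-empty.*

### 2.1 Unrolling the cycle

Unroll a cycle of length $\lambda$ onto the real line, so that all data become $\lambda$-periodic. For $a<b$ let
$$h(a,b):=\int\min\{(z-a)^+,(b-z)^+\}\,d\mu(z).$$
A *path* $P$ with $q$ steps is a sequence $x_0<\dots<x_q$ of possible facility locations, and
$$\mathrm{cost}(P):=\sum_{i=1}^q\big(f_{x_i}+h(x_{i-1},x_i)\big).$$
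A *geodesic* is a cheapest path between its two ends. A *chain* is an increasing sequence that tends to infinity and has steps of length at most $\lambda$. In statements about chains, $O(1)$ means bounded as $q\to\infty$.

**Lemma 2.2.** *Every chain satisfies*
$$\mathrm{cost}(x_0,\dots,x_q)\ge \mathrm{LP}\cdot(x_q-x_0)/\lambda-O(1).\tag{2}$$
*For every optimal $y$ there is a random two-sided chain $X$ of sites with the following properties.*

*(a) For each bounded interval $I$, the number $|X\cap I|$ has mean $y(I)$ and differs from it by less than 1.*

*(b) Almost surely, $X$ satisfies (2) with equality up to $O(1)$, and every piece of $X$ of total length at most $\lambda$ is a geodesic.*

*Proof.* Let $v$ be fair with $v(N)=\mathrm{LP}$. In a chain, let $x_i$ serve the half-open interval $I_i$ between the midpoints of its two adjacent steps. This interval has length at most $\lambda$, so it contains at most one copy of each customer. By fairness, the *slack*
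$$f_{x_i}+\int_{I_i}|z-x_i|\,d\mu-v(I_i)$$
is nonnegative. Summing over $i$ gives (2).

Now lay out consecutive half-open intervals of lengths $y_i$ along a second line, in the order of the sites. Choose $\alpha$ uniformly in $[0,1)$, and let $X$ consist of the sites whose interval meets $\alpha+\mathbb Z$. This gives (a). The steps are at most $\lambda$ because $\gamma\ge1$. The law of $X$ is invariant under translation by $\lambda$, and $X$ misses $I$ with probability $(1-y(I))^+$. By (1), the expected cost of $X$ per period is $\mathrm{LP}$.

The expected slack per period is therefore zero, so almost surely all slacks vanish. This gives equality in (2). Finally, replace a piece of $X$ of length at most $\lambda$ by another path with the same ends. The result is a chain whose total slack equals the increase in cost. So the cost cannot decrease. □

### 2.2 The cost of a path

Let $\nu$ be $\mu$ minus Lebesgue measure. A *comb* is a set $I\cap(J+\mathbb Z)$, where $I$ and $J$ are intervals. In particular, intervals are combs. For a bounded interval $B$, define the discrepancy
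$$D(B):=\sup\{|\nu(K)|: K\subseteq B\text{ a comb}\}.$$
The next lemma shows that the fluctuations of $h$ nearly telescope along steps of length close to 1. It holds for any locally finite measure $\mu$. We write $a=b\pm c$ for $|a-b|\le c$.

**Lemma 2.3.** *For $x<x'$ write $x'-x=1+u$.*

*(a) Let $D=D(B)$. There is a function $H$ with $|H|\le D/2$ such that, for all $x<x'$ in $B$,*
$$h(x,x')=\tfrac14(1+u)^2+H(x)-H(x')\pm3D|u|.$$

*(b) Let $\mu$ have integer period $p$, let $D=D([0,2p])$, and put*
$$V(x):=\int_x^{x+p}\|z-x\|\,d\nu(z).$$
*Then $V$ is 1-periodic and $2D$-Lipschitz, and $|V|\le D/2$. There is a bounded $p$-periodic function $H$ such that, for all $x<x'\le x+p$,*
$$h(x,x')=\tfrac14(1+u)^2+V(x)/p+H(x)-H(x')\pm3D|u|.$$

*Proof.* In case (a), replace $\nu$ by its restriction to $B$. Define $\hat h$ like $h$, with $\nu$ in place of $\mu$. For the pairs in question, $h=\frac14(1+u)^2+\hat h$. The derivative of $\hat h(x,x')$ in $x'$ is almost everywhere the $\nu$-measure of an interval. Hence $\hat h(x,x')=\hat h(x,x+1)\pm D|u|$.

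Let $H_r(x):=\int_x^{x+r}\|z-x\|\,d\nu(z)$, where $r=\infty$ in case (a) and $r\in\{0,\dots,p\}$ in case (b). The integrand is at most $1/2$ and its upper level sets are combs, so $|H_r|\le D/2$. Its derivative in $x$ is $+1$ on one comb, $-1$ on another and zero elsewhere. So $H_r$ is $2D$-Lipschitz.

In case (a), take $H=H_\infty$. Then $\hat h(x,x+1)=H(x)-H(x+1)$.

In case (b), $V=H_p$ is 1-periodic because $\nu$ is $p$-periodic. Take $H=\frac1p\sum_{r=0}^{p-1}H_r$. Averaging the identities $\hat h(x,x+1)=H_{r+1}(x)-H_r(x+1)$ gives
$$\hat h(x,x+1)=V(x)/p+H(x)-H(x+1).$$
In both cases $H(x+1)=H(x')\pm2D|u|$. □

For a path $P$, let $Q(P):=\sum_i(x_i-x_{i-1}-1)^2$.

**Corollary 2.4.** *Let the opening cost be $1/4$ and let $D=D(B)\le1/18$. Every path $P$ in $B$ of total length $\ell$ satisfies*
$$\frac{Q(P)}{16}-D-36D^2\ell\ \le\ \mathrm{cost}(P)-\frac\ell2\ \le\ \frac{Q(P)}2+D+36D^2\ell.$$

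*Proof.* We have $\frac14+\frac14(1+u)^2=\frac12(1+u)+\frac14u^2$. Since $1\le2(1+u)+u^2$, we also have
$$3D|u|\le \tfrac18u^2+18D^2\le\big(\tfrac18+\tfrac1{18}\big)u^2+36D^2(1+u).$$
Now sum Lemma 2.3(a) over the steps. □

### 2.3 Random customers

We use two standard facts. First, let $Z_n$ be $\sqrt n$ times the largest difference between empirical measure and area over axis-parallel rectangles, for $n$ uniform points in the unit square. By the multivariate Donsker theorem [15], $Z_n$ converges in distribution to the supremum norm of a continuous centered Gaussian process. Thus $Z_n$ is bounded in probability, and $\liminf_n\Pr[Z_n<\varepsilon]>0$ for every $\varepsilon>0$.

Let $z$ be uniform in $[0,\lambda)$, where $\lambda\ge1$, and let $\xi$ be independent and uniform in $[0,1)$. Map $z$ to $((\lfloor z\rfloor+\xi)/\lambda,\ z-\lfloor z\rfloor)$ if $z<\lfloor\lambda\rfloor$, and to $(z/\lambda,\xi)$ otherwise. The image is uniform in the square, and a comb corresponds to a bounded number of disjoint rectangles. So for a cycle at scale $\lambda$,
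$$D([0,2\lambda])\le C\lambda Z_n/\sqrt n\tag{3}$$
with an absolute constant $C$.

Second, on a part of the network of half the total length, we may replace the customers by a Poisson process of the same intensity. Upper bounds on probabilities then lose only an absolute constant factor. Indeed, the likelihood ratio for $j$ points is $\Pr[\mathrm{Poi}(n/2)=n-j]/\Pr[\mathrm{Poi}(n)=n]$, which is bounded by Stirling's formula.

This already settles the case in which $m=n/k$ is bounded.

**Lemma 2.5.** *For every network and every $m_0>0$ there are $c,C>0$ such that the core is empty with probability at most $Ce^{-cn}$ whenever $m\le m_0$. On a cycle with $k>n$, the core is never empty.*

*Proof.* We use the original units. In an optimal solution for a coalition, no customer travels farther than $f$. So deleting open segments that are longer than $f$ and contain no site changes no value $\mathrm{OPT}(S)$. If every edge contains such a segment, we can cut the network down to a tree and apply Theorem 2.1(c).

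Here $f=m^2/(4n)$. In each edge choose $\Omega(n)$ disjoint segments of length $m_0^2/n$, all within one half of the network. For the Poisson process, each is empty independently with probability $e^{-m_0^2}$. This proves the first statement. If $k>n$, then $f<1/n$, and a cycle always has a gap of length at least $1/n$. □

## 3 On the existence of core elements on a cycle

### 3.1 Facility location with few facilities

We begin with a deterministic test that compares $\gamma$ with a given integer $p$. At scale $p$ the opening cost is $\frac14+\kappa$. With $V$ as in Lemma 2.3(b), the relevant quantities are
$$\kappa=\frac{p^2-k^2}{4k^2},\qquad W:=V-\min V,\qquad A:=\int_0^1\sqrt{W(t)/p}\,dt.$$

**Lemma 3.1.** *Let $p\ge2$ and $D=D([0,2p])\le1/400$. The following hold for every optimal LP solution.*

*(a) If $|\kappa|\ge A+16D$, then $\gamma-p$ is nonzero and has the sign of $k-p$.*

*(b) If $|\kappa|<A-62D$, then $\gamma=p$.*

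*Proof.* Note that $D>0$, since $\mu$ has atoms, and that $0\le W\le D$. Put $e:=\frac12+\kappa+(\min V)/p$. Opening $p$ equally spaced facilities, one of them at a minimizer of $V$, costs $pe$. Hence $\mathrm{LP}=p(e-\rho)$ for some $\rho\ge0$.

To a step from $x$ to $x'=x+1+u$ of length at most $p$, assign the reduced cost
$$r:=\tfrac14+\kappa+h(x,x')-e(1+u)-H(x)+H(x').$$
By Lemma 2.3(b),
$$r=\tfrac14u^2+W(x)/p-\kappa u\pm4D|u|.\tag{4}$$
In a chain, let $u_i$ and $r_i$ belong to the step that leaves $x_i$. Call $\varphi_i:=x_i-i$ the *phase*. Then $\varphi_{i+1}-\varphi_i=u_i$ and $W(x_i)=W(\varphi_i)$. By (2), every chain satisfies
$$\sum_{i=0}^{q-1}\big(r_i+\rho(1+u_i)\big)\ge-O(1).\tag{5}$$
Fix a realization of $X$ with the properties in Lemma 2.2. For $X$, the left side of (5) is $O(1)$, and $\varphi_i=\bar u\,i+O(1)$ with $\bar u:=p/\gamma-1$.

(a) Let $\sigma:=\sqrt{W/p+64D^2}$, and build a chain by the rule $u_i=2\,\mathrm{sign}(\kappa)\,\sigma(\varphi_i)$. Its steps have lengths in $[\frac12,\frac32]$. For $t$ between $\varphi_i$ and $\varphi_{i+1}$,
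$$|\sigma(t)-\sigma(\varphi_i)|\le 2D|u_i|/\sigma(\varphi_i)=4D.$$
Also $\frac14u_i^2+W(\varphi_i)/p=|u_i|\sigma(\varphi_i)-64D^2$. So (4) gives
$$r_i\le\Big|\int_{\varphi_i}^{\varphi_{i+1}}\sigma\Big|-(|\kappa|-8D)|u_i|-64D^2.$$
The phases are monotone, and the mean of the periodic function $\sigma$ is at most $A+8D\le|\kappa|-8D$. Hence $\sum_{i<q}r_i\le-64D^2q+O(1)$. By (5), $\frac32\rho\ge64D^2$, and so $\rho>32D^2$.

On the other hand, every step satisfies
$$r+\kappa u\ge\tfrac14u^2-4D|u|\ge-32D^2(1+u).$$
Indeed, the middle term is at least $-16D^2$, and it is negative only if $|u|<16D<\frac12$. Averaging along $X$ gives $\kappa\bar u\ge(\rho-32D^2)(1+\bar u)>0$. This proves (a).

(b) Here $|\kappa|\le A\le\sqrt D$. By (4), every step satisfies
$$r+2D(1+u)\ge2D-(\sqrt D+6D)^2\ge0.$$
Averaging along $X$ shows that $\rho\le2D$. Put $\omega:=W/p+\rho$, which is $(2D/p)$-Lipschitz, and
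$$a_i:=r_i+\rho+\kappa u_i=\tfrac14u_i^2+\omega(\varphi_i)\pm4D|u_i|.$$
Along $X$ we have
$$\sum_{i=0}^{q-1}a_i=(\kappa-\rho)\,\bar u\,q+O(1).\tag{6}$$
We assume $\bar u\ne0$ and bound this sum from below.

Let $\Psi(\varphi):=\int_0^\varphi(\sqrt\omega-6D)^+$, and call a phase $\varphi$ *low* if $\omega(\varphi)<16D^2$. For $t$ between $\varphi_i$ and $\varphi_{i+1}$,
$$a_i\ge\tfrac14u_i^2+\omega(t)-6D|u_i|\ge|u_i|\big(\sqrt{\omega(t)}-6D\big).$$
Moreover, $a_i\ge-16D^2$ always, and $a_i\ge0$ if $\varphi_i$ is not low. Averaging over $t$ gives
$$a_i\ge|\Psi(\varphi_{i+1})-\Psi(\varphi_i)|-16D^2\cdot\mathbf 1[\varphi_i\text{ is low}].\tag{7}$$

The chain may linger at low phases, and we treat such stays as a whole. Let $\varphi_i$ be low, and let $j\ge i$ be the last index with $|\varphi_j-\varphi_i|\le pD$. Within distance $pD$ of $\varphi_i$ we have $\omega\le18D^2$, so $\Psi(\varphi_j)=\Psi(\varphi_i)$.

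Choose $s\in[p,2p)$ such that $p$ divides $j-i+s$. Append to $x_i,\dots,x_j$ another $s$ equal steps that return the phase to $\varphi_i$. Each new step has $|u|\le D$, and hence $a\le23D^2$. The extended path has $\sum u=0$, and its length is a multiple of $p$. Repeating it periodically and applying (5) shows that it has $\sum a\ge0$. Thus $a_i+\dots+a_{j-1}\ge-46pD^2$. With (7) for the next step,
$$a_i+\dots+a_j\ge|\Psi(\varphi_{j+1})-\Psi(\varphi_i)|-54pD^2.\tag{8}$$

Now walk along $X$ from index 0. At a phase that is not low, take one step and use (7). At a low phase, jump to index $j+1$ and use (8). The phases from which we jump are pairwise more than $pD$ apart. So on reaching index $q$ we have made at most $|\bar u|q/(pD)+O(1)$ jumps. The mean slope of $\Psi$ is at least $A-6D$. Therefore, for infinitely many $q$,
$$\sum_{i=0}^{q-1}a_i\ge(A-60D)\,|\bar u|\,q-O(1).$$
With (6) and $\rho\le2D$, this gives $|\kappa|\ge A-62D$, a contradiction. □

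Let $G$ be the continuous centered Gaussian process on $\mathbb R/\mathbb Z$ with covariance
$$\mathrm E[G(x)G(x')]=\int_0^1\|z-x\|\,\|z-x'\|\,dz-\tfrac1{16},$$
and put
$$\Xi:=2\int_0^1\sqrt{G(x)-\min G}\,dx.$$
Since $G(1/2)=-G(0)$ and $G(0)$ has variance $1/48$, we have $0<\Xi<\infty$ almost surely.

**Theorem 3.2.** *Let the network be a cycle, let $n\to\infty$, and let $k=k(n)\ge2$.*

*(a) Suppose that $k=o(n^{1/4})$ and $n^{1/4}\|k\|/k\to t\in[0,\infty]$, where $\Pr[\Xi=t]=0$. Then*
$$\Pr[\text{the core is non-empty}]\to\Pr[\Xi>t].$$
*In particular, the limit is 1 for $t=0$ and 0 for $t=\infty$.*

*(b) If $k=O(n^{1/4})$ and $\|k\|$ is bounded away from 0, then $\liminf\Pr[\text{the core is empty}]>0$.*

The condition on $t$ excludes at most countably many values.

*Proof.* (a) Let $p$ be $\lfloor k\rfloor$ or $\lceil k\rceil$. By (3), $n^{1/4}D\to0$ in probability at scale $p$. The fractional parts $\zeta_j$ of the customers' positions are independent and uniform, and
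$$V(x)=\frac p{\sqrt n}\,G_n(x),\qquad G_n(x):=\frac1{\sqrt n}\sum_{j=1}^n\big(\|\zeta_j-x\|-\tfrac14\big).$$
By integration by parts, $G_n$ is a continuous linear image of the uniform empirical process. Donsker's theorem gives $G_n\to G$ in distribution, in the supremum norm. Hence $2n^{1/4}A\to\Xi$ in distribution.

For the integer $p$ nearest to $k$, we have $2n^{1/4}|\kappa|\to t$. So Lemma 3.1(b) applies with probability tending to $\Pr[\Xi>t]$. The core is then non-empty by Theorem 2.1(b).

Likewise, Lemma 3.1(a) applies to $p$ with probability tending to $\Pr[\Xi<t]$. This matters only for $t>0$, and then $k$ is eventually not an integer. Its other integer neighbour $p'$ has $n^{1/4}|\kappa|\ge n^{1/4}/(8k)\to\infty$. So Lemma 3.1(a) applies to $p'$ with probability tending to 1. When it applies to both, every optimal LP solution has $\gamma$ strictly between $p$ and $p'$. No integral solution is then optimal for the relaxation, and the core is empty.

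(b) Work at scale $k$. A fair allocation charges the customers in an arc of length 1 at most the cost of serving them from its midpoint. Averaging over all such arcs gives $\mathrm{LP}\le k/2$.

An integral solution with $q$ facilities is a path in $[0,2k]$ with $q$ steps and total length $k$. By the Cauchy–Schwarz inequality it has
$$Q\ge(k-q)^2/q\ge\|k\|^2/(2k).$$
Suppose that $D=D([0,2k])\le\|k\|^2/(64k)$. Then $D+36D^2k<2D\le Q/16$, so Corollary 2.4 gives $\mathrm{OPT}(N)>k/2$. By (3), the assumption on $D$ holds whenever $Z_n$ is below a suitable positive constant. □

### 3.2 Facility location with many facilities

Beyond the threshold it no longer matters whether $k$ is close to an integer.

**Theorem 3.3.** *There are absolute constants $c,C>0$ such that on a cycle, for all $n$ and $k$,*
$$\Pr[\text{the core is empty}]\le C\exp\big(-c\,(k^4/n)^{1/3}\big).$$

We show that each of four fixed arcs is very likely to receive an integral amount of facilities. For this we expose the customers on both sides of the arc in rounds. Each round has a constant chance of fixing the number of facilities in the arc, whatever happens farther away.

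*Proof of Theorem 3.3.* For $k\le n$ we have $(k^4/n)^{1/3}\le n$. By Lemma 2.5 we may therefore assume that $m$ exceeds a large absolute constant $m_0$. Work at scale $k$ and put $L:=\lceil m^{1/3}\rceil$. It suffices to prove a bound of the form $Ce^{-ck/L}$.

*Breaking ties.* Allow facilities only at the customers, and add to each opening cost an independent uniform number from $[0,\varepsilon]$, where $0<\varepsilon\le L^{-2}$. We prove the bound for this perturbed game, with constants independent of $\varepsilon$. An integrality gap persists under small perturbations, so letting $\varepsilon\to0$ gives the bound for the original game.

From now on geodesics refer to the perturbed costs. Within an interval shorter than $k$ they are almost surely unique. We keep the notation $\mathrm{cost}(\cdot)$ for the unperturbed cost. Let $P$ be a geodesic, and let $P'$ be a path with the same ends and $q$ steps through arbitrary real points. Then
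$$\mathrm{cost}(P)\le\mathrm{cost}(P')+\varepsilon q.\tag{9}$$
To see this, move each interior point of $P'$ to a median of the customers it serves, or delete it if it serves none.

*A local event.* Call a set of sites in an interval $S$ *locally optimal in $S$* if

1. its piece between any two of its points is a geodesic, and
2. it meets every interval $(z-2,z+2)\subseteq S$ for which $\mu([z-\frac12,z+\frac12])>\frac12$.

This notion depends only on the data in $S$, and it is preserved under restriction to a subinterval.

If $S$ has length at most $k$, then $X\cap S$ is almost surely locally optimal, where $X$ is the chain of Lemma 2.2. The first condition is part of that lemma. If the second failed, inserting $z$ into a step of $X$ would save more than $\frac12$ in connection cost at an opening cost of $\frac14$. This contradicts (9).

Let $I=[-k/8,k/8)$ and $S=[-k/4,k/4]$. Say that $I$ is *determined* if all locally optimal sets in $S$ have the same number of points in $I$. In that case $y(I)=\mathrm E|X\cap I|$ is an integer. The cycle is the disjoint union of four translates of $I$. If all four are determined, then $\gamma\in\mathbb Z$ and the core is non-empty. So it remains to bound the probability that $I$ is not determined. By Section 2.3 we may assume that the customers in $S$ form a Poisson process of intensity $m$.

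*Two claims.* Let $U^-$ and $U^+$ be half-open intervals of length $\frac12$ in $S$, to the left and to the right of $I$. Divide each into 16 equal *windows*. A geodesic is *admissible* if it starts in $U^-$, ends in $U^+$, and has no other point in $U^-\cup U^+$.

**Claim 1.** *There are windows $J^-\subseteq U^-$ and $J^+\subseteq U^+$ such that all admissible geodesics from $J^-$ to $J^+$ have the same number of points in $I$.*

A *block* is a half-open interval of length $2L$. Condition on its number of customers and use the bound on $Z_n$ from Section 2.3. This shows that its discrepancy is $O(\sqrt{Lm}/m)=O(1/L)$ in probability. Fix an absolute constant $C_0$ such that a block has discrepancy at most $C_0/L$ with probability at least $\frac12$. Call such a block *calm*.

**Claim 2.** *If $m_0$ is large enough, the following holds with an absolute constant $c_0>0$. Let $B^-=(s-2L,s]$, $B^+=(s,s+2L]$ and $\varphi\in[s-\frac12,s]$. There is an event $\mathcal E_\varphi$ of probability at least $c_0$ that depends only on the customers in $B^+$. If it occurs and $B^-$ is calm, then every locally optimal set in $B^-\cup B^+$ has a point $x$ with $|x-\varphi|<\frac1{64}$, and no other point within distance $\frac12$ of $x$.*

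The mirror image of Claim 2 holds by symmetry. We prove both claims after completing the argument.

*The rounds.* In round $r=1,\dots,\lfloor k/(32L)\rfloor$, let $s=k/8+(4r-2)L$ and expose the data in $[-s,s]$. The two outermost blocks of this interval were not exposed before. With probability at least $\frac14$, both are calm.

Apply Claim 1 with $U^-=[-s,-s+\frac12)$ and $U^+=(s-\frac12,s]$. The windows $J^-$ and $J^+$ can be chosen from the exposed data. Now expose one more block on each side. With conditional probability at least $c_0^2$, the events of Claim 2 and of its mirror image occur for the midpoints of $J^+$ and $J^-$.

If all this happens, every locally optimal set in $S$ contains an admissible geodesic from $J^-$ to $J^+$, so $I$ is determined. Hence $I$ fails to be determined with probability at most $(1-c_0^2/4)^{\lfloor k/(32L)\rfloor}$. □

*Proof of Claim 1.* For $a\le b<c\le d$ we have
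$$h(a,c)+h(b,d)\le h(a,d)+h(b,c),\tag{10}$$
since this holds pointwise for the integrands. Let $P=(x_0,\dots,x_q)$ and $P'=(x'_0,\dots,x'_{q'})$ be geodesics. We need two standard consequences of (10).

(i) *If $q=q'$, $x_0\le x_0'$ and $x_q\le x_q'$, then $x_i\le x_i'$ for all $i$.* The coordinatewise minimum and maximum are paths with the same ends as $P$ and $P'$. By (10), their total perturbed cost is no larger. By uniqueness, the minimum is $P$.

(ii) *If $x_0\le x_0'$ and $x'_{q'}\le x_q$, then $q'\le q$.* Suppose that $q'>q$. Let $i\geq0$ be the least index with $x_{i+1}\ge x'_{i+1}$, and let $j\geq0$ be the least with $x_{j+1}\ge x'_{j+2}$. Then $i\le j<q$, $x_i\le x_i'$ and $x_j\le x'_{j+1}$. The step $(x_i',x'_{i+1})$ is nested in $(x_i,x_{i+1})$, and we exchange the tails of the two paths there. The step $(x'_{j+1},x'_{j+2})$ is now nested in the step of the other path that ends at $x_{j+1}$, and we exchange tails again. By (10), the total perturbed cost has not increased. The new paths have the original pairs of ends, but the one from $x_0$ to $x_q$ has $q+1$ steps. This contradicts uniqueness.

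Now let $P$ and $P'$ be admissible. The points $x_1,\dots,x_{q-1}$ lie between $U^-$ and $U^+$, so (ii) gives $q-2\le q'$. Thus the number of steps of an admissible geodesic takes at most three values.

If $q=q'$, apply (i) to $(x_0',\dots,x'_{q-1})$ and $(x_1,\dots,x_q)$. This gives $x_i'\le x_{i+1}$ for $i<q$. So for fixed $q$, the number of points to the left of a given endpoint of $I$ takes at most two values.

Number the windows on each side from left to right. The pairs of windows form a $16\times16$ array of boxes $(a,b)$. By (ii), the number of steps is monotone from box to box along each of the 31 lines $a+b=\text{const}$. So at most $2\cdot31$ boxes contain admissible geodesics with different numbers of steps.

Next fix $q$ and an endpoint of $I$. By (i), the number of points to its left is monotone from box to box along each of the 31 lines $a-b=\text{const}$. On each such line, at most one box contains admissible $q$-step geodesics that disagree on this number. Over all choices, this excludes at most $3\cdot2\cdot31$ further boxes. Since $8\cdot31<16^2$, some box remains. □

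*Proof of Claim 2.* Below we obtain a constant $C_1$ that depends only on $C_0$. Choose $\beta\in(0,\frac12]$ and $M$ with
$$16C_1\beta\le256^{-2},\qquad M\ge256(C_1+1),$$
and then take $m_0$ large. Put $b:=\lfloor\beta L\rfloor\ge\beta L/2$ and
$$T:=\bigcup_{j=1}^b\Big[\varphi+j-\frac1M,\ \varphi+j+\frac1M\Big]\subseteq B^+.$$
Let $\mathcal E_\varphi$ be the event that $B^+$ is calm after deleting some set of customers in $T$ of total weight between $M/L$ and $3M/L$.

To bound its probability, add an independent Poisson process on $T$ of intensity $m\theta$, where $\theta:=M^2/(bL)$. The added customers have expected total weight $2M/L$, and their expected number $2Mm/L$ is large. So $\mathcal E_\varphi$ has probability at least $\frac14$ under the new law. The density of the new law with respect to the old one has second moment
$$\exp(m\theta^2|T|)=\exp\big(2mM^3/(bL^2)\big)\le\exp(4M^3/\beta).$$
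By the Cauchy–Schwarz inequality, $\Pr[\mathcal E_\varphi]\ge c_0:=\frac1{16}\exp(-4M^3/\beta)$.

Suppose now that $\mathcal E_\varphi$ occurs and $B^-$ is calm. Write $\mu=\mu_0+\mu_1$, where $\mu_1$ consists of the deleted customers. The discrepancy of $\mu_0$ on $B=B^-\cup B^+$ is at most $2C_0/L\le1/18$. Hence a locally optimal set in $B$ has points $a$ and $a'$ within distance 4 of the left and right ends of $B$. Let $P=(x_0,x_1,\dots)$ be its piece from $a$ to $a'$.

We compare $P$ with a path $P'$ through $\varphi,\varphi+1,\dots,\varphi+b$. To complete $P'$, divide each of $[a,\varphi]$ and $[\varphi+b,a']$ into equal steps, their number being the integer nearest to the length. Both lengths are at least $L$, so $Q(P')\le1/(2L)$. The path has at most $5L$ steps, and $\mu_1$ contributes at most $3/L$ to its cost. Apply Corollary 2.4 with $\mu_0$ to both paths, and use (9). This gives
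$$\frac{Q(P)}{16}+\int d(z,P)\,d\mu_1(z)\le\frac{C_1}L,\qquad C_1:=4C_0+1152C_0^2+9.$$

By the bound on the first term, any $j\le b$ consecutive steps of $P$ have total length within $\sqrt{jQ(P)}\le\frac1{256}$ of $j$. By the bound on the second term, some deleted customer is within $C_1/M$ of $P$. So there are $i$ and $1\le j\le b$ with
$$|x_i-(\varphi+j)|\le(C_1+1)/M\le\tfrac1{256}.$$
Since $x_i-a>j+1$, we have $i>j$. Then $x_{i-j}$ is an interior point of $P$ within $\frac1{128}$ of $\varphi$. Both of its adjacent steps are longer than $\frac12$. □

Together with Theorem 3.2(b), applied along subsequences, this locates the threshold.

**Corollary 3.4.** *On a cycle, let $k=k(n)\ge2$ with $\|k\|$ bounded away from 0. The probability that the core is non-empty tends to 1 if and only if $k/n^{1/4}\to\infty$, that is, if and only if $f=o(\sqrt n)$.*

We have not determined the limiting probability for $k$ of order exactly $n^{1/4}$, nor whether the rate of decay in Theorem 3.3 is optimal.

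## 4 On the existence of core elements on other networks

A *junction* is a vertex of degree at least 3. A facility at a junction reaches customers in more than two directions. We show that this advantage makes the relaxation open it completely when the nearby demand is nearly even.

**Theorem 4.1.** *For every network that is not a cycle there is a constant $k_0$ such that, for any sequence $k=k(n)\ge k_0$, the core is non-empty with probability tending to 1.*

*Proof.* By Lemma 2.5 and a subsequence argument, we may assume that $m\to\infty$. By Theorem 2.1(c) we may assume that the network is not a tree. Then every edge ends in a junction. We work at scale $k$ and use the following claim.

**Claim 3.** *For every $g\ge3$ there are $R,\eta>0$ with the following property. Let $o$ be a junction of degree $g$ whose edges are longer than $8R$, so that $\mathrm{Ball}(o,2R)$ is isometric to a star with $g$ legs. Suppose that $\mu(J)=|J|\pm\eta$ for every segment $J$ of a leg. Then $y_o=1$ in every optimal LP solution.*

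The condition on the edge lengths holds at all junctions once $k$ exceeds some $k_0$. For a fixed segment $J$, the weight $\mu(J)$ has mean $|J|$ and variance at most $|J|/m$. By Chebyshev's inequality on a fine grid, the condition on $\mu$ holds at all junctions with probability tending to 1.

Suppose then that $y_o=1$ at all junctions. For a customer, the integrand in (1) vanishes as soon as the ball reaches a junction. So only the sites on the customer's own edge matter. Round $y$ along each edge as in the proof of Lemma 2.2, treating a loop as a segment with a copy of its junction at each end. Every junction is opened, and every other site $i$ is opened with probability $y_i$. The expected connection distances are given by (1). The expected cost is therefore $\mathrm{LP}$, so $\mathrm{OPT}(N)=\mathrm{LP}$. □

*Proof of Claim 3.* Take $R\ge6$ and $\eta<1/16$. Constants in $O(\cdot)$ depend only on $g$.

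*Cells.* For each point $z$ of the network, list the sites by distance from $z$, breaking ties by a fixed order. Let $Y_i(z)$ be the total $y$-value of the sites listed before $i$. For $0\le t<y_i$ consider the set
$$K(i,t):=\{z: Y_i(z)+t<1\},$$
with *center* $i$. Only finitely many such sets occur, and each is a finite union of segments. The *multiplicity* of a set with center $i$ is the measure of the values of $t$ that produce it. Those of positive multiplicity are called *cells*.

Every point is covered by cells of total multiplicity 1. If $z'$ lies on a shortest path from $i$ to $z$, every site listed before $i$ for $z'$ is also listed before $i$ for $z$. Hence a cell contains all shortest paths from its center to its points.

Let $\mathrm{cost}(K):=\frac14+\int_K d(i,z)\,d\mu(z)$ for a cell $K$ with center $i$, and let $v$ be fair with $v(N)=\mathrm{LP}$. Then $v(K)\le\mathrm{cost}(K)$. The cells describe the greedy assignment, so both sides, summed with multiplicities, equal $\mathrm{LP}$. Thus equality holds for every cell. For disjoint cells $K_1,\dots,K_r$ it follows that
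$$\sum_j\mathrm{cost}(K_j)\le\mathrm{OPT}\Big(N\cap\bigcup_jK_j\Big).\tag{11}$$

Suppose that a cell contains a point $z\in\mathrm{Ball}(o,2R-1)$ at distance at least 2 from its center. The last half unit of a shortest path from the center to $z$ carries weight at least $\frac12-2\eta>\frac14$. A second facility at $z$ would shorten each of these connections by at least 1, contradicting (11). It follows that every cell meeting $\mathrm{Ball}(o,R+1)$ lies within distance 2 of its center. In particular, it is a connected subset of the star.

*An upper bound for a cell that contains $o$.* Let $K_0$ be such a cell, and let it reach distance $r_a\le4$ along leg $a$. Where one cell stops on a leg, another must start, because the total multiplicity is 1 on both sides. So we can continue $K_0$ along each leg by disjoint consecutive cells, all of them intervals, up to a distance $b_a\in[R,R+4]$. An interval cell of length $\ell$ costs at least
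$$\tfrac14+\tfrac14\ell^2-4\eta\ge(1-16\eta)\,\ell/2.$$

The same region can also be served as follows. A facility at $o$ serves the points within distance $\frac12$. The rest of each leg, up to $b_a$, is divided into equal parts, their number being the integer nearest to $b_a-\frac12$. Each part is served from its midpoint. This costs
$$\frac14+\frac g8+\frac12\sum_a\Big(b_a-\frac12\Big)+O(1/R+R\eta).$$
By (11),
$$\mathrm{cost}(K_0)-\frac14-\frac12\sum_ar_a\le-\frac g8+O(1/R+R\eta).\tag{12}$$

*A lower bound if its center is not $o$.* Suppose that the center of $K_0$ lies on leg 1, at distance $t>0$ from $o$. Put $s:=r_2+\dots+r_g$ and $\ell:=s+t$. By (11), the center is an optimal location for the customers of $K_0$. So neither side of it carries more than half of their weight, and $r_1-t=\ell+O(\eta)$. Up to $O(\eta)$, the left side of (12) is therefore
$$\frac{\ell^2}2+\frac{t^2}2+st+\frac12\sum_{a\ge2}r_a^2-\ell\ =\ \ell^2-\ell-\frac{s^2}2+\frac12\sum_{a\ge2}r_a^2.$$
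Since $\sum_{a\ge2}r_a^2\ge s^2/(g-1)$ and $s\le\ell$, this is at least
$$\frac{g}{2(g-1)}\,\ell^2-\ell\ \ge\ -\frac{g-1}{2g}\ =\ -\frac g8+\frac{(g-2)^2}{8g}.$$
For $g\ge3$ this contradicts (12), if we choose first $R$ large and then $\eta$ small.

So every cell that contains $o$ has center $o$. These cells have total multiplicity 1, and hence $y_o=1$. □

## References

[1] S. Ahn, C. Cooper, G. Cornuéjols, and A. Frieze. Probabilistic analysis of a relaxation for the $k$-median problem. *Mathematics of Operations Research*, 13:1–31, 1988.

[2] S. Aubry and P. Y. Le Daeron. The discrete Frenkel–Kontorova model and its extensions I. *Physica D*, 8:381–422, 1983.

[3] A. Boritchev and K. Khanin. On the hyperbolicity of minimizers for 1D random Lagrangian systems. *Nonlinearity*, 26:65–80, 2013. arXiv:1203.4990.

[4] A. Del Pia and M. Ma. $k$-median: exact recovery in the extended stochastic ball model. arXiv:2109.02547, 2021.

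[5] J. Drèze, M. Le Breton, A. Savvateev, and S. Weber. "Almost" subsidy-free spatial pricing in a multi-dimensional setting. *Journal of Economic Theory*, 143:275–291, 2008.

[6] W. E, K. Khanin, A. Mazel, and Ya. Sinai. Invariant measures for Burgers equation with stochastic forcing. *Annals of Mathematics*, 151:877–960, 2000.

[7] M. X. Goemans and M. Skutella. Cooperative facility location games. CORE Discussion Paper 2000/14, 2000, whose numbering we follow. Journal version in *Journal of Algorithms*, 50:194–214, 2004.

[8] S. L. Hakimi. Optimum locations of switching centers and the absolute centers and medians of a graph. *Operations Research*, 12:450–459, 1964.

[9] A. Kolen. Solving covering problems and the uncapacitated plant location problem on trees. *European Journal of Operational Research*, 12:266–278, 1983.

[10] A. I. Larkin. Effect of inhomogeneities on the structure of the mixed state of superconductors. *Soviet Physics JETP*, 31:784–786, 1970.

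[11] P.-L. Lions, G. Papanicolaou, and S. R. S. Varadhan. Homogenization of Hamilton–Jacobi equations. Unpublished manuscript, 1987.

[12] J. N. Mather. Differentiability of the minimal average action as a function of the rotation number. *Boletim da Sociedade Brasileira de Matemática*, 21:59–70, 1990.

[13] A. Nellore and R. Ward. Recovery guarantees for exemplar-based clustering. *Information and Computation*, 245:165–180, 2015.

[14] V. A. Trubin. An effective algorithm for solving the distribution problem in a network in the form of a tree. *Soviet Mathematics Doklady*, 17:1604–1608, 1976.

[15] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, New York, 1996.
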